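\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A sharp lower bound on the time asymmetry of adjoint stopping times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The construction of Bernstein processes on random time intervals uses stopping times of an increasing filtration and of a decreasing one. We study how closely a backward stopping time $\tau^*$ can follow a forward stopping time $\tau$. For Brownian motion started at a point, $\tau\le\tau^*$ implies that the arithmetic mean of $\tau$ is at most the \emph{harmonic} mean of $\tau^*$. The same holds, in an explicit deterministic clock and in every dimension, for diffusions with constant isotropic noise and one-sided Lipschitz drift, started at a point or from a Lipschitz image of a Gaussian law. The two means are equal, positive and finite only for constant times and for the laws of the first and last passage of Brownian motion through a straight line. The proof gives a sharp bound on the mean exit time from an arbitrary space-time domain, in terms of one-time probabilities only.

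\vspace{2mm}
\noindent
{\bf AMS (2020) Subject Classifications.} Primary 60G40; secondary 60E15; 60J60; 35K05; 93E20.
\end{abstract}

\section{Introduction}

Bernstein processes \cite{Bern} were introduced to answer a question of Schr\"odinger \cite{Sch32}, and they treat past and future on the same footing. On a fixed time interval, a Markovian Bernstein diffusion solves one stochastic differential equation for the filtration of the past and another for the filtration of the future (Zambrini \cite{Zam}). The ends of the interval, being constant, are stopping times of both filtrations.

Cruzeiro, Oliveira and Zambrini \cite{COZ} proposed to extend this picture to space-time domains. Their interval lies between a backward and a forward optimal stopping time, placed on either side of a deterministic instant. (A Schr\"odinger problem with a random final time is also solved by Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG}.) Some symmetry is lost in this extension, since each end is now adapted to one filtration only. One may try to improve it in two ways: by removing the deterministic instant, or by choosing a random end that both filtrations can locate, at least approximately.

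The first is impossible for an elementary reason. The second leads to a quantitative question. Given a forward stopping time $\tau$, how soon after it can a backward stopping time $\tau^*$ occur? The basic example is the crossing of the boundary of a space-time domain, which the past filtration sees at the first exit and the future filtration at the last. For Brownian motion started at a point we prove that
\begin{equation}\label{intro}
\tau\le\tau^*\quad\Longrightarrow\quad E[\tau]\le\frac{1}{E[1/\tau^*]}.
\end{equation}
Thus any randomness of the times forces a gap between them, and \eqref{intro} can be read as an uncertainty relation. After a deterministic change of clock, the inequality holds for diffusions with one-sided Lipschitz drift, under Assumption \ref{ass} below. This covers the forward optimal processes of \cite{COZ} whose value function is semiconvex. We also find all the extremal laws. Apart from constants, $\tau$ must have the inverse Gaussian law, which goes back to another paper of Schr\"odinger \cite{Sch15}.

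The closest earlier results that we know of are comparison theorems for exit times; see Borell \cite{Bor85}, Burchard and Schmuckenschl\"ager \cite{BS} and Neeman \cite{Nee}. In the Gaussian case they replace each section of a domain by a half-space of the same measure, and we use a variant of them as a first step. What remains is the exit problem for an arbitrary moving boundary, which has no explicit solution. Our main task is to optimize over all such boundaries. The resulting bound has the form of Spitzer's formula \cite{Spi} for the mean ladder time of a random walk. For cylindrical domains it gives the Gaussian version of the Friedland--Hayman inequality \cite{FH}, \cite[Chapter 12]{CS}. Inequality \eqref{intro} is also a parabolic analogue of Lebedev's inequality \cite{Leb} for conformal maps onto two disjoint plane domains, although we use no complex analysis.

Section 2 describes the processes and states the results. Section 3 reduces the problem to a one-dimensional Brownian motion below a moving boundary. In Section 4 we prove a two-point estimate for a Hamilton--Jacobi--Bellman equation and combine it with the backward Dynkin formula. Section 5 contains the bound on exit times, the characterization of the extremal times and the proofs of the theorems. Section 6 gives examples, which show that the bounds cannot be improved.

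\section{Bernstein diffusions and adjoint stopping times}

Let $I=[T_-,T_+)$, with $-\infty<T_-<T_+\le\infty$, and let $Z$ be the diffusion in $\R^n$ given by
$$
dZ_t=b(t,Z_t)\,dt+\hbar^{1/2}dW_t,\qquad t\in I.
$$
For a Markovian Bernstein diffusion, $b=\hbar\nabla\log\eta=-\nabla U$, where $U$ is the forward value function. We shall not need this gradient form.

\begin{assumption}\label{ass}
The initial value and the drift satisfy the following conditions.
\begin{itemize}
\item[1)] $Z_{T_-}=\Lambda(\xi)$, where $\xi$ is a standard Gaussian vector independent of $W$, and $\Lambda$ is $\sqrt a$-Lipschitz for some $a\ge0$.
\item[2)] $(b(t,x)-b(t,y))\cdot(x-y)\le k(t)|x-y|^2$ for almost all $(t,x,y)$. Here either $b$ and $k$ are continuous, or $b$ is bounded and Borel and $k$ is constant.
\end{itemize}
\end{assumption}

The case $a=0$ is that of a fixed starting point, and $k$ may have either sign. The process is Markov and does not explode. By Girsanov's theorem and localization, its transition laws are equivalent to Lebesgue measure. We define its \emph{clock} $A$ by
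\begin{equation}\label{clock}
m(t)=\exp\int_{T_-}^tk(s)\,ds,\qquad A(t)=a+\hbar\int_{T_-}^t\frac{ds}{m(s)^2},
\end{equation}
with $A(T_+)\le\infty$ defined as a limit. For standard Brownian motion, $A(t)=t$.

Let $\mathcal P_t=\sigma(Z_s:s\le t)$ and $\mathcal F_t=\sigma(Z_s:s\ge t)$, both completed. A random variable $\tau$ with values in $[T_-,T_+]$ is a \emph{forward stopping time} if $\{\tau<t\}\in\mathcal P_t$ for all $t$. Likewise, $\tau^*$ is a \emph{backward stopping time} if $\{\tau^*>t\}\in\mathcal F_t$ for all $t$. The two times of \cite{COZ} satisfy $\tau^*\le t\le\tau$ for a given $t$. Such an instant is always present when the times come in this order.

\begin{prop}
Under Assumption \ref{ass}, let $\tau$ be a forward and $\tau^*$ a backward stopping time with $\tau^*\le\tau$ a.s. Then $\tau^*\le t\le\tau$ a.s.\ for some constant $t\in[T_-,T_+]$.
\end{prop}
\begin{proof}
Otherwise there are $s<u$ with $P(\tau<s)>0$ and $P(\tau^*>u)>0$. The Markov property and the equivalence of the transition laws give $P(\tau^*>u\mid\mathcal P_s)>0$ a.s. Hence $P(\tau<s,\ \tau^*>u)>0$, a contradiction.
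\end{proof}

In particular, a stopping time of both filtrations is constant. In the opposite order the two laws may overlap, and our main result says how far. We use the conventions $1/0=\infty$ and $1/\infty=0$. Throughout, $B$ is a standard one-dimensional Brownian motion started at $0$.

\begin{teo}\label{main}
Under Assumption \ref{ass}, let $\tau$ be a forward and $\tau^*$ a backward stopping time with $\tau\le\tau^*$ a.s. Then
\begin{equation}\label{mainineq}
E[A(\tau)]\le\frac1{E[1/A(\tau^*)]}.
\end{equation}
Both sides equal $\alpha\in(0,\infty)$ if and only if, for some $\beta\ge0$, the laws of $A(\tau)$ and $A(\tau^*)$ are those of the first and of the last solution $s$ of
\begin{equation}\label{line}
s+\beta B_s=\alpha .
\end{equation}
\end{teo}

The value $\beta=0$ corresponds to constant times. The case $\beta>0$ requires $a=0$ and $A(T_+)=\infty$, and it occurs for Brownian motion and Brownian bridges (Section 6). Taking logarithms in \eqref{mainineq}, we get the lower bound on the gap.

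\begin{cor}\label{gap}
In the setting of Theorem \ref{main}, suppose that $X=\log A(\tau)$ and $X^*=\log A(\tau^*)$ are integrable. Then
$$
E[X^*-X]\ \ge\ \log E\big[e^{X-EX}\big]+\log E\big[e^{-(X^*-EX^*)}\big].
$$
\end{cor}

The theorem is proved by placing a geometric quantity between the two means. For a Borel set $D\subset I\times\R^n$, put $\pi(t)=P((t,Z_t)\in D)$ and
\begin{align*}
\tau_D&=\sup\{t\in[T_-,T_+]:\ (s,Z_s)\in D\text{ for a.e. }s\in(T_-,t)\},\\
\tau^*_D&=\inf\{t\in[T_-,T_+]:\ (s,Z_s)\notin D\text{ for a.e. }s\in(t,T_+)\}.
\end{align*}
These are a forward and a backward stopping time, and $\tau_D\le\tau_D^*$. Given $t_*\in(T_-,T_+)$, let
\begin{equation}\label{vol}
\vol(D)=\log A(t_*)-\int_{T_-}^{t_*}(1-\pi)\,d\log A+\int_{t_*}^{T_+}\pi\,d\log A .
\end{equation}
This is defined in $[-\infty,\infty]$ when at least one of the integrals is finite, and it does not depend on $t_*$.

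\begin{teo}\label{domain}
Under Assumption \ref{ass}, every Borel set $D$ for which $\vol(D)$ is defined satisfies
$$
E[A(\tau_D)]\le e^{\vol(D)}\le\frac1{E[1/A(\tau_D^*)]}.
$$
\end{teo}

The usual first exit time from $D$ is at most $\tau_D$, and the usual last visit to $D$ is at least $\tau_D^*$. So the theorem holds for them as well.

\section{Reduction to a moving boundary}

Let $\gamma$ be the standard Gaussian measure on $\R$ and $\Phi$ its distribution function. By a half-line we mean a set $(-\infty,q)$ with $q\in[-\infty,\infty]$. For the Ornstein--Uhlenbeck process, the next result is contained in \cite{Bor85,Nee}.

\begin{prop}\label{compare}
Let Assumption \ref{ass} hold and let $T_-<t_1<\dots<t_N<T_+$. Let $E_i\subset\R^n$ be Borel sets and $H_i$ half-lines with $P(B_{A(t_i)}\in H_i)=P(Z_{t_i}\in E_i)$. Then
$$
P(Z_{t_i}\in E_i\text{ for all }i)\le P(B_{A(t_i)}\in H_i\text{ for all }i).
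$$
\end{prop}

Suppose first that $b$ and $k$ are continuous. The process $Y$ defined by $Y_{A(t)}=Z_t/m(t)$ solves
\begin{equation}\label{Y}
dY_s=\tilde b(s,Y_s)\,ds+d\tilde W_s,\qquad Y_a=\Lambda(\xi),
\end{equation}
where $\tilde W$ is a Brownian motion, $\tilde b$ is continuous and $(\tilde b(s,x)-\tilde b(s,y))\cdot(x-y)\le0$. By this monotonicity, \eqref{Y} has exactly one solution for each initial point and each continuous driving path.

The following estimate is of the type proved by Bakry and Ledoux \cite{BL}. We derive it from the coupling of Arnaudon, Thalmaier and Wang \cite{ATW}.

\begin{lemma}\label{lip}
Let $a<s<u<A(T_+)$, let $E\subset\R^n$ be Borel and put $\varphi(x)=P(Y_u\in E\mid Y_s=x)$. Unless $\varphi\equiv0$ or $\varphi\equiv1$, the function $\Phi^{-1}\circ\varphi$ is $(u-s)^{-1/2}$-Lipschitz.
\end{lemma}
\begin{proof}
Start $Y$ at $x$ at time $s$. Start $Y'$ at $x'\ne x$ with the same noise and, until the two meet, an additional drift of size $|x-x'|/(u-s)$ directed towards $Y$. By monotonicity the distance decreases at least at this rate, so $Y'_u=Y_u$. Girsanov's theorem gives
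$$
\varphi(x')=E\big[1_{\{Y_u\in E\}}\,e^{M_u-\langle M\rangle_u/2}\big],
$$
where $M$ is a continuous martingale with $M_s=0$ and $\langle M\rangle_u\le r^2:=|x-x'|^2/(u-s)$.

Take an independent standard normal variable $\xi_0$ and define $r\xi_1=M_u+(r^2-\langle M\rangle_u)^{1/2}\xi_0$. Its Laplace transform shows that $\xi_1$ is standard normal, and integrating out $\xi_0$ gives $\varphi(x')=E[1_{\{Y_u\in E\}}e^{r\xi_1-r^2/2}]$. Among events of probability $\varphi(x)$, this expectation is largest for an event $\{\xi_1>c\}$. Hence $\varphi(x')\le\Phi(\Phi^{-1}(\varphi(x))+r)$.
\end{proof}

We also use the Gaussian isoperimetric inequality \cite{Bor75}, in the following form. If a Borel function on a Gaussian space is $L$-Lipschitz along Cameron--Martin directions, then its law is the image of $\gamma$ under a nonincreasing $L$-Lipschitz function.

\begin{proof}[Proof of Proposition \ref{compare}]
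Write $s_i=A(t_i)$. The case $N=1$ is trivial.

\textbf{(i) Two times.} Take $\varphi$ from Lemma \ref{lip}, with $s=s_1$, $u=s_2$ and $E=E_2$. We may assume $0<\varphi<1$. If we add a vector $\xi'$ to $\xi$ and an absolutely continuous path $\kappa$ to $\tilde W$, then by monotonicity $Y_{s_1}$ moves by at most
$$
\sqrt a\,|\xi'|+\int_a^{s_1}|\dot\kappa|\le\sqrt{s_1}\,\Big(|\xi'|^2+\int_a^{s_1}|\dot\kappa|^2\Big)^{1/2}.
$$
So the law of $\varphi(Y_{s_1})$ is the image of $\gamma$ under $\Phi\circ\psi$, where $\psi$ is nonincreasing and $L$-Lipschitz, with $L=(s_1/(s_2-s_1))^{1/2}$. On the other hand,
$$
P(B_{s_2}\in H_2\mid B_{s_1}=\sqrt{s_1}\,x)=\Phi(c-Lx)
$$
for a constant $c$. The difference $\Phi(\psi(x))-\Phi(c-Lx)$ has $\gamma$-mean zero. Since $\psi(x)+Lx$ is nondecreasing, its sign can only change from negative to positive, so its integral over any half-line is nonpositive. With $\Phi(x_1)=P(Y_{s_1}\in E_1)$, we obtain
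$$
E[1_{E_1}(Y_{s_1})\varphi(Y_{s_1})]\le\int_{-\infty}^{x_1}\Phi(\psi)\,d\gamma\le\int_{-\infty}^{x_1}\Phi(c-Lx)\,d\gamma(x).
$$
This is the assertion for $N=2$.

\textbf{(ii) Induction.} Let $f(x)=P(Y_{s_i}\in E_i,\ i\ge2\mid Y_{s_2}=x)$, and define $\bar f$ in the same way from $B$ and the $H_i$. Choose a nonincreasing $f^\downarrow$ such that $f^\downarrow(B_{s_2})$ has the law of $f(Y_{s_2})$. Let $H$ be a half-line. As $Y_{s_2}$ has no atoms, there is a set $E$ with $P(Y_{s_2}\in E)=P(B_{s_2}\in H)$ and
\begin{equation}\label{ind}
E[(1_Hf^\downarrow)(B_{s_2})]=E[(1_Ef)(Y_{s_2})]\le E[(1_H\bar f)(B_{s_2})].
\end{equation}
The inequality follows from the case of $N-1$ times, applied to $E\cap E_2,E_3,\dots,E_N$.

The function $w(x)=P(B_{s_1}\in H_1\mid B_{s_2}=x)$ is nonnegative and nonincreasing, hence a mixture of indicators of half-lines. Applying (i) to the level sets of $f$, and then \eqref{ind}, gives
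$$
E[1_{E_1}(Y_{s_1})f(Y_{s_2})]\le E[(wf^\downarrow)(B_{s_2})]\le E[(w\bar f)(B_{s_2})],
$$
as required.

\textbf{(iii) Bounded Borel drifts.} Here $k\ge0$. Extend $b$ by zero and mollify it in $(t,x)$. The drifts $b_\delta$ obtained satisfy Assumption \ref{ass} with the same $k$. On $[T_-,t_N]$, the relative entropy of the law of $Z$ with respect to the law with drift $b_\delta$ is $(2\hbar)^{-1}E\int|b-b_\delta|^2(t,Z_t)\,dt$, which tends to $0$. So the laws converge in total variation, and the inequality passes to the limit.
\end{proof}

For a Borel function $q:(0,\infty)\to[-\infty,\infty]$, define
\begin{align*}
\sigma_q&=\sup\{s\ge0:\ B_r<q(r)\text{ for a.e. }r\in(0,s)\},\\
\sigma_q^*&=\inf\{s\ge0:\ B_r>q(r)\text{ for a.e. }r>s\}.
\end{align*}
To a domain $D$ we associate the boundary
\begin{equation}\label{q}
q(A(t))=\sqrt{A(t)}\;\Phi^{-1}(\pi(t)),\qquad T_-<t<T_+,
\end{equation}
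extended by $+\infty$ on $(0,a]$ and by $-\infty$ on $[A(T_+),\infty)$.

\begin{lemma}\label{dom}
With this $q$, the variable $A(\tau_D)$ is stochastically smaller than $\sigma_q$, and $A(\tau_D^*)$ is stochastically larger than $\sigma_q^*$.
\end{lemma}
\begin{proof}
Let $\mu$ be a probability measure on $(T_-,t)$ equivalent to Lebesgue measure. Integrating Proposition \ref{compare} against $\mu^{\otimes N}$, we get
$$
E\big[\mu\{s:(s,Z_s)\in D\}^N\big]\le E\big[\mu\{s:B_{A(s)}<q(A(s))\}^N\big].
$$
As $N\to\infty$ this becomes $P(\tau_D\ge t)\le P(\sigma_q\ge A(t))$. For the second assertion, use the interval $(t,T_+)$, the complement of $D$ and the Brownian motion $-B$.
\end{proof}

\section{A two-point estimate and the backward generator}

In this section the state space is $\R$. The forward and backward generators of $B$ are
$$
\cL=\partial_t+\tfrac12\partial_{xx},\qquad \cL^*=\partial_t+\frac xt\,\partial_x-\tfrac12\partial_{xx}.
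$$
We call $f$ \emph{caloric} if $\cL f=0$. Let $\cH$ be the set of smooth functions $h$ on $[0,\infty)\times\R$ that are bounded together with each of their derivatives and satisfy $\inf h>0$ and $\cL h\ge0$.

For a bounded Borel function $f$, let $f_\delta(t,x)$ be the average of $f(t+r,x+y)$ against a smooth probability density supported in $[\delta,2\delta]\times[-\delta,\delta]$. If
\begin{equation}\label{submean}
f(t,x)\le E f(t+r,x+B_r)\qquad\text{for all }t,r\ge0\text{ and }x\in\R,
\end{equation}
then $f_\delta$ has the same property, and so $\cL f_\delta\ge0$.

Given $h\in\cH$ and $c\in\R$, we put, for $t>0$,
$$
F=\log\frac ht,\qquad v^c(t,y)=P\big(F(t+r,y+B_r)<c\text{ for all }r\ge0\big).
$$
The function $v^c$ satisfies \eqref{submean} for $t>0$, vanishes on $\{F\ge c\}$ and is caloric in $\{F<c\}$. Where it is finite in the latter set, $\ell=-\log(1-v^c)$ solves the Hamilton--Jacobi--Bellman equation $\cL\ell=\frac12\ell_x^2$. We estimate it by doubling the space variable and moving the two points in opposite directions, a method familiar from Ishii and Lions \cite{IL} and Andrews and Clutterbuck \cite{AC}.

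\begin{lemma}\label{two}
Let $h\in\cH$, $c\in\R$ and $g=e^{-c}h-t$. If $t>0$ and $g(t,x)>0$, then
$$
-\log\big(1-v^c(t,y)\big)\le\frac{|x-y|^2}{2g(t,x)}\qquad\text{for all }y\in\R.
$$
\end{lemma}
\begin{proof}
Let $C>0$ bound $|g_t|$ and $|g_x|$, and set
$$
\tilde g=g-4C\delta,\qquad \ell=-\log\big(1+\delta-(v^c)_\delta\big).
$$
These functions are bounded above and have bounded derivatives. They satisfy
\begin{equation}\label{subsol}
\cL\tilde g\ge-1,\qquad\cL\ell\ge\tfrac12\ell_x^2 .
\end{equation}
Consider the triples $(t,x,y)$ with $\tilde g(t,x)>0$ and $\ell(t,y)>0$. We claim that each of them satisfies $\tilde g(t,x)\ell(t,y)\le|x-y|^2/2$.

Since $(v^c)_\delta=0$ on $\{g\ge3C\delta\}$, these triples have $|x-y|\ge\delta$. Their times $t$ are bounded. If there are any, the supremum $M$ of $\tilde g(t,x)\ell(t,y)/|x-y|^2$ over them is positive and finite. Along a maximizing sequence $|x_j-y_j|$ is bounded. Translate both functions in space by $x_j$ and pass to a subsequence converging locally in $C^2$. The limits still satisfy \eqref{subsol}, so we may assume that $M$ is attained.

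Let $r=|x-y|$ at the maximum of $\log\tilde g(t,x)+\log\ell(t,y)-2\log|x-y|$. Below, $\tilde g$ is evaluated at $(t,x)$ and $\ell$ at $(t,y)$. The first derivatives in space vanish and the right derivative in time is nonpositive. Hence
$$
\frac{|\tilde g_x|}{\tilde g}=\frac{|\ell_x|}{\ell}=\frac2r,\qquad\frac{\tilde g_t}{\tilde g}+\frac{\ell_t}{\ell}\le0 .
$$
The second derivative in the spatial direction $(1,-1)$ gives
$$
0\ge\Big(\frac{\tilde g_{xx}}{\tilde g}-\frac4{r^2}\Big)+\Big(\frac{\ell_{xx}}{\ell}-\frac4{r^2}\Big)+\frac8{r^2}=\frac{\tilde g_{xx}}{\tilde g}+\frac{\ell_{xx}}{\ell}.
$$
By \eqref{subsol},
$$
0\ge\frac{\cL\tilde g}{\tilde g}+\frac{\cL\ell}{\ell}\ge-\frac1{\tilde g}+\frac{2\ell}{r^2}.
$$
This means $M\le1/2$, which proves the claim. Now let $\delta\to0$. If $g(t,y)<0$, then $v^c$ is continuous near $(t,y)$ and the lemma follows. If $g(t,y)\ge0$, then $v^c(t,y)=0$.
\end{proof}

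Let $C_h=\sup|F_{xx}|<\infty$. The lemma implies that, for every $z=(t,y)$ with $t>0$ and every $\theta>0$,
\begin{equation}\label{slope}
\frac{F_x(z)^2\,v}{2\theta}\le\frac1t+C_hv,\qquad\text{where }v=v^{F(z)+\theta}(z).
\end{equation}
This is clear if $F_x(z)^2\le2C_h\theta$. Otherwise take $c=F(z)+\theta$ and $x=y+2\theta/F_x(z)$. By Taylor's formula,
$$
g(t,x)\ge t\,(F(t,x)-c)\ge t\theta\,\big(1-2C_h\theta/F_x(z)^2\big)>0 .
$$
Thus $v\le-\log(1-v)\le2\theta/\big(t(F_x(z)^2-2C_h\theta)\big)$, which is \eqref{slope}.

In particular, $v\to0$ as $\theta\downarrow0$ at every point where $F_x\ne0$. At such points we define
$$
\Theta_h(z)=\limsup_{\theta\downarrow0}\frac{t\,F_x(z)^2\,v^{F(z)+\theta}(z)}{2\theta},
$$
and we put $\Theta_h=1$ where $F_x=0$. By \eqref{slope}, $0\le\Theta_h\le1$.

\begin{prop}\label{occ}
For $h\in\cH$, $t_0>0$ and $c_0\in\R$,
$$
E\big[(F(t_0,B_{t_0})-c_0)^+\big]\le\int_{t_0}^\infty E\big[\big(\Theta_h1_{\{F\ge c_0\}}\big)(t,B_t)\big]\,\frac{dt}t .
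$$
\end{prop}
\begin{proof}
For $c>c_0$ and $0<\epsilon<1$, let
$$
\zeta=\Big(\Big(1+\frac{F-c}{\epsilon}\Big)^+\Big)^3,\qquad\lambda_c=\sup\{t\ge t_0:F(t,B_t)\ge c\},
$$
with $\lambda_c=t_0$ if the set is empty. On $\{t\ge t_0\}$ the function $\zeta$ is $C^2$, is bounded together with its first two derivatives, and vanishes for large $t$. The time $\lambda_c$ is a bounded backward stopping time, and $P(\lambda_c<t\mid B_t)=v^c(t,B_t)$ for $t>t_0$. If $F(t_0,B_{t_0})\ge c$, then $\zeta(\lambda_c,B_{\lambda_c})\ge1$. The backward Dynkin formula therefore gives
$$
P(F(t_0,B_{t_0})\ge c)\le E\,\zeta(\lambda_c,B_{\lambda_c})=-\int_{t_0}^\infty E\big[(v^c\cL^*\zeta)(t,B_t)\big]\,dt .
$$
Integrate over $c>c_0$. At a given point, $v^c\cL^*\zeta$ vanishes unless $c=F+\epsilon s$ with $0<s<1$. With this substitution,
$$
E\big[(F(t_0,B_{t_0})-c_0)^+\big]\le\int_{t_0}^\infty\!\int_0^1E\big[J_{\epsilon,s}(t,B_t)\big]\,ds\,dt,
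$$
where
$$
J_{\epsilon,s}=1_{\{F+\epsilon s>c_0\}}\;v^{F+\epsilon s}\Big(6s(1-s)\,\frac{F_x^2}{2\epsilon s}-3(1-s)^2\cL^*F\Big).
$$
The functions $J_{\epsilon,s}$ vanish outside a fixed bounded time interval. By \eqref{slope}, they are bounded by a constant times $1+|x|$. We may thus apply Fatou's lemma to the upper limit as $\epsilon\to0$.

Where $F_x\ne0$ we have $v^{F+\epsilon s}\to0$, so
$$
\limsup_{\epsilon\to0}J_{\epsilon,s}\le6s(1-s)\,\Theta_h1_{\{F\ge c_0\}}/t .
$$
At almost every point of $\{F_x=0\}=\{h_x=0\}$ we have $h_{xx}=0$. There $h_t\ge0$ and $\cL^*F=h_t/h-1/t\ge-1/t$, so
$$
\limsup_{\epsilon\to0}J_{\epsilon,s}\le3(1-s)^2\,1_{\{F\ge c_0\}}/t .
$$
Both $6s(1-s)$ and $3(1-s)^2$ have integral $1$ on $(0,1)$, and the result follows.
\end{proof}

The next lemma is needed only for the case of equality. It shows that $\Theta_h$ can be close to $1$ only where $h$ is nearly affine.

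\begin{lemma}\label{strict}
Let $h_j\in\cH$ be caloric in a fixed neighborhood of $z_0=(t_0,x_0)$, $t_0>0$. Suppose that they converge there in $C^\infty$ to a positive function $h$ with $h_x(z_0)\ne0$. If $z_j\to z_0$ and $\Theta_{h_j}(z_j)\to1$, then $h_{xx}(z_0)=0$.
\end{lemma}
\begin{proof}
By symmetry, assume $h_x(z_0)<0$. Write $z_j=(t_j,x_j)$, $F_j=\log(h_j/t)$ and $F=\log(h/t)$. Choose $\theta_j\downarrow0$ such that
\begin{equation}\label{near}
t_j\,(\partial_xF_j(z_j))^2\,v_j(z_j)/(2\theta_j)\to1,
\end{equation}
where $v_j$ is the function $v^{c_j}$ associated with $h_j$ and $c_j=F_j(z_j)+\theta_j$. Near $z_0$, the functions $e^{-c_j}h_j-t$ converge to $g=t_0h/h(z_0)-t$. Their zero sets are graphs $x=q_j(t)$, which converge in $C^\infty$ to the zero set $x=q(t)$ of $g$.

For $t$ near $t_0$ and small $y\ge0$, put $w_j(t,y)=v_j(t,q_j(t)+y)$. These functions take values in $[0,1]$ and solve $\partial_tw_j-q_j'\partial_yw_j+\frac12\partial_{yy}w_j=0$ for $y>0$. They tend to $0$ at $y=0$, because a Brownian path started near a smooth graph crosses it with probability close to one. By the local Schauder estimates at the boundary \cite[Chapter IV]{Lie}, a subsequence converges in $C^\infty$, up to $y=0$, to a function $w$.

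Let $\ell=-\log(1-w)$ and $G(t,y)=g(t,q(t)-y)$. Then
\begin{equation}\label{frame}
G_t+q'G_y+\tfrac12G_{yy}=-1,\qquad\ell_t-q'\ell_y+\tfrac12\ell_{yy}=\tfrac12\ell_y^2,
\end{equation}
and Lemma \ref{two} gives in the limit
\begin{equation}\label{Gl}
G(t,y)\,\ell(t,y)\le2y^2 .
\end{equation}
Set $G_1(t)=G_y(t,0)$ and $\ell_1(t)=\ell_y(t,0)$, so that $G_1\ell_1\le2$. With $y_j=x_j-q_j(t_j)$, we have $\theta_j/y_j\to|F_x(z_0)|=G_1(t_0)/t_0$ and $v_j(z_j)/y_j\to\ell_1(t_0)$. So \eqref{near} says that $G_1\ell_1=2$ at $t_0$. This is an interior maximum, and hence $(G_1\ell_1)'(t_0)=0$.

Now expand
$$
G=G_1y\,(1+G_2y+G_3y^2+O(y^3)),\qquad\ell=\ell_1y\,(1+\ell_2y+\ell_3y^2+O(y^3)).
$$
The terms of order $0$ and $1$ in \eqref{frame} give
\begin{align*}
G_2&=-q'-1/G_1,&3G_3&=-G_1'/G_1-2q'G_2,\\
\ell_2&=q'+\ell_1/2,&3\ell_3&=-\ell_1'/\ell_1+2(q'+\ell_1)\ell_2 .
\end{align*}
At $t_0$ it follows that $G_2=-\ell_2$ and $3(G_3+\ell_3)=4\ell_2^2$. Therefore
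$$
G(t_0,y)\,\ell(t_0,y)=2y^2\big(1+\tfrac13G_2^2\,y^2+O(y^3)\big).
$$
By \eqref{Gl}, $G_2(t_0)=0$, that is, $h_{xx}(z_0)=0$.
\end{proof}

\section{Characterization of the extremal times}

We first record the means in the linear case. For $\beta>0$, the first solution $\sigma$ of \eqref{line} is the hitting time of $\alpha/\beta$ by a Brownian motion with drift $1/\beta$. It is inverse Gaussian, with mean $\alpha$ and variance $\alpha\beta^2$. In terms of the Brownian motion $\tilde B_r=-rB_{1/r}$, equation \eqref{line} reads $r+(\beta/\alpha)\tilde B_r=1/\alpha$, with $r=1/s$. So, if $\sigma^*$ is the last solution of \eqref{line}, then $1/\sigma^*$ has the law of $\sigma/\alpha^2$. In particular, for all $\beta\ge0$,
\begin{equation}\label{means}
E[\sigma]=\alpha,\qquad E[1/\sigma^*]=1/\alpha .
\end{equation}

For a general Borel boundary $q$, write $\pi_q(s)=P(B_s<q(s))$ and
$$
\vol(q)=-\int_0^1(1-\pi_q)\,\frac{ds}s+\int_1^\infty\pi_q\,\frac{ds}s,
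$$
whenever one of the integrals is finite.

\begin{prop}\label{brown}
For $0<\epsilon<1<R$,
\begin{equation}\label{trunc}
\log E[\sigma_q\wedge R]\le-\int_\epsilon^1(1-\pi_q)\,\frac{ds}s+\int_1^R\pi_q\,\frac{ds}s .
\end{equation}
Consequently, $E[\sigma_q]\le e^{\vol(q)}$ if $\vol(q)$ is defined, and $\sigma_q=0$ a.s.\ if it is not. If $E[\sigma_q]=e^{\vol(q)}=\alpha\in(0,\infty)$, then there is $\beta\ge0$ such that $\pi_q(s)=P(s+\beta B_s<\alpha)$ for a.e.\ $s$.
\end{prop}

\begin{proof}
We proceed in three steps.

\textbf{(i) Passage to an open domain.} Let
$$
q_0(s)=\lim_{\delta\downarrow0}\,\essinf_{|r-s|<\delta}q(r).
$$
This function is lower semicontinuous and $q_0\le q$ a.e. So $O=\{(s,x):s>0,\ x<q_0(s)\}$ is open. By continuity of the paths, $B\le q_0$ on $(0,\sigma_q)$. For rational $0<r<r'$, the variable $\sup_{[r,r']}(B-q_0)$ is the sum of $B_r$ and an independent $[-\infty,\infty]$-valued variable, so it is a.s.\ nonzero. Hence, a.s., $B<q_0$ on $(0,\sigma_q)$. Since $q_0\le q$ a.e., we conclude that
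$$
\sigma_q=\inf\{s>0:(s,B_s)\notin O\}\quad\text{a.s.}
$$

\textbf{(ii) The inequality.} Define
$$
h(t,x)=h^{\epsilon,R}(t,x)=E\Big[R\wedge\inf\{s\ge t\vee\epsilon:(s,x+B_{s-t})\notin O\}\Big].
$$
Then $\epsilon\le h\le R$, and $h$ satisfies \eqref{submean} by the Markov property. Thus $h_\delta\in\cH$. The function $h$ is continuous on $\{0\le t<\epsilon\}$ and caloric in $O\cap\{\epsilon<t<R\}$. Moreover,
$$
\{h>t\}\subset\{t<\epsilon\}\cup\big(O\cap\{t<R\}\big).
$$
Apply Proposition \ref{occ} to $h_\delta$, with $t_0<\epsilon$ and $c_0>0$, and use $\Theta_{h_\delta}\le1$. As $\delta\to0$ we have $h_\delta\to h$ almost everywhere, and everywhere on $\{t=t_0\}$. Letting $\delta\to0$ by Fatou's lemma, and then $c_0\to0$, we find
$$
E\log\frac{h(t_0,B_{t_0})}{t_0}\le\log\frac\epsilon{t_0}+\int_\epsilon^RP((s,B_s)\in O)\,\frac{ds}s .
$$
Cancel $\log t_0$ and let $t_0\to0$. This gives
\begin{equation}\label{h0}
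\log h^{\epsilon,R}(0,0)\le\log\epsilon+\int_\epsilon^R\pi_q\,\frac{ds}s .
\end{equation}
Since $h^{\epsilon,R}(0,0)\ge E[\sigma_q\wedge R]$, we have \eqref{trunc}. The two consequences follow by letting $\epsilon\to0$ and then $R\to\infty$.

\textbf{(iii) Equality.} Suppose that $E[\sigma_q]=e^{\vol(q)}=\alpha\in(0,\infty)$. For $t>0$, let
$$
\bar h(t,x)=E\big[\inf\{s\ge t:(s,x+B_{s-t})\notin O\}\big].
$$
On $\{t\ge\epsilon\}$, $h^{\epsilon,R}$ does not depend on $\epsilon$ and increases to $\bar h$ as $R\to\infty$. By \eqref{h0}, $E\bar h(\epsilon,B_\epsilon)<\infty$ for every $\epsilon>0$; the restriction $\epsilon<1$ played no role there. So $\bar h$ is finite on a dense set. By the parabolic Harnack convergence theorem \cite[Part 1, Chapter XV]{Doob}, it is caloric in $O$ and the convergence holds locally in $C^\infty$.

Suppose that $\bar h_x\bar h_{xx}\ne0$ at some $z_0\in O$. Then there are $\rho>0$ and a neighborhood $\mathcal N$ of $z_0$, relatively compact in $O$, such that
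$$
\Theta_{(h^{\epsilon,R})_\delta}\le1-\rho\quad\text{on }\mathcal N
$$
whenever $\epsilon$, $\delta$ and $1/R$ are small. Indeed, otherwise a diagonal sequence would contradict Lemma \ref{strict}. Using this bound in step (ii), we may subtract the fixed positive number $\rho\int P((s,B_s)\in\mathcal N)\,ds/s$ from the right-hand side of \eqref{h0}. In the limit we get $E[\sigma_q]<e^{\vol(q)}$, which is false. Hence $\bar h_x\bar h_{xx}=0$ in $O$. It follows that $\bar h_{xx}=0$ and $\bar h_t=0$ in $O$.

By Blumenthal's law, $\sigma_q>0$ a.s. Let $s_1=\inf\{s>0:q_0(s)=-\infty\}$, so that $0<\sigma_q\le s_1$. The set $O\cap\{s<s_1\}$ is connected, because $q_0$ is locally bounded below on $(0,s_1)$. On this set, therefore, $\bar h(s,x)=\alpha'-\beta x$ for some constants $\alpha'$ and $\beta$. As $\bar h(s,x)>s$ in $O$, we have $\beta\ge0$.

The martingale $E[\sigma_q\mid B_r,\,r\le s]$ is continuous. It equals $\alpha'-\beta B_s>s$ for $0<s<\sigma_q$, and it equals $\sigma_q$ for $s\ge\sigma_q$. Letting $s\downarrow0$ gives $\alpha'=\alpha$. Letting $s\uparrow\sigma_q$ shows that $\sigma_q$ is the first solution of \eqref{line}.

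Brownian motion killed at this time has a positive density in the half-plane $\{s+\beta x<\alpha\}$, and it stays in $O$. Thus $\pi_q(s)\ge P(s+\beta B_s<\alpha)$ for a.e.\ $s$. By (ii) and \eqref{means}, the value of $\vol$ for the half-plane is at least $\log\alpha=\vol(q)$. So the two probabilities agree for a.e.\ $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{domain}]
Take $q$ from \eqref{q}, so that $\vol(q)=\vol(D)$. Put $\tilde B_r=-rB_{1/r}$ and $\tilde q(r)=-rq(1/r)$. Then $1/\sigma_q^*$ is the time $\sigma_{\tilde q}$ for the Brownian motion $\tilde B$. Also $\pi_{\tilde q}(r)=1-\pi_q(1/r)$, so $\vol(\tilde q)=-\vol(q)$. Lemma \ref{dom} and Proposition \ref{brown} now give
\begin{equation}\label{chain}
E[A(\tau_D)]\le E[\sigma_q]\le e^{\vol(D)}\le\frac1{E[1/\sigma_q^*]}\le\frac1{E[1/A(\tau_D^*)]},
\end{equation}
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
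By the Radon--Nikodym theorem on $I\times\R^n$, there are Borel functions $u,u^*\ge0$ such that, for a.e.\ $t$,
$$
u(t,Z_t)=P(\tau\ge t\mid Z_t),\qquad u^*(t,Z_t)=P(\tau^*\le t\mid Z_t).
$$
The $\sigma$-algebras $\mathcal P_t$ and $\mathcal F_t$ are conditionally independent given $Z_t$. Hence, for a.e.\ $t$,
$$
E[(uu^*)(t,Z_t)]=P(\tau^*\le t\le\tau)\le P(\tau=t)=0 .
$$
Let $D=\{u>0\}$. For a.e.\ $t$, both $\{\tau\ge t,\ (t,Z_t)\notin D\}$ and $\{\tau^*\le t,\ (t,Z_t)\in D\}$ are null events. By Fubini's theorem,
$$
\tau\le\tau_D\le\tau_D^*\le\tau^*\quad\text{a.s.}
$$
If $\vol(D)$ is defined, \eqref{mainineq} follows from \eqref{chain}. If it is not, then $\sigma_q=0$ a.s., so $E[A(\tau)]=0$ and \eqref{mainineq} is trivial.

Suppose that both sides of \eqref{mainineq} equal $\alpha\in(0,\infty)$. Then $\vol(D)$ is defined and every term of \eqref{chain} equals $\alpha$. Stochastically ordered variables with the same finite mean have the same law. So $A(\tau)$ has the law of $\sigma_q$, and $A(\tau^*)$ has the law of $\sigma_q^*$. By Proposition \ref{brown}, there is $\beta\ge0$ such that $\{x:x<q(s)\}=\{x:s+\beta x<\alpha\}$ for a.e.\ $s$. By step (i) of its proof, applied to $q$ and $\tilde q$, the times $\sigma_q$ and $\sigma_q^*$ are the first and last solutions of \eqref{line}. The converse is \eqref{means}.
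\end{proof}

\section{Examples}

In the first two examples, $b(t,x)=k(t)x$ with $k$ continuous, and $Z_{T_-}=\sqrt a\,\xi$ with $\xi$ standard Gaussian in $\R^n$. The first coordinate of $Z_t/m(t)$ can then be written as $B_{A(t)}$. We use the moving half-spaces
\begin{equation}\label{half}
D=\{(t,x):A(t)+\beta x_1/m(t)<\alpha\},\qquad\alpha,\beta>0 .
\end{equation}

\subsection{Bridges and classical trajectories}

If $a=0$ and $A(T_+)=\infty$, then $A(\tau_D)$ and $A(\tau_D^*)$ are the first and last solutions of \eqref{line}. By \eqref{means}, equality holds in Theorems \ref{main} and \ref{domain} and in Corollary \ref{gap}, for all $\alpha$ and $\beta$ and in every dimension.

For instance, let $Z$ be the Bernstein bridge from $0$ to $0$ on $[-T/2,T/2]$ for the potential $V(x)=\omega^2|x|^2/2$. Here $k(t)=-\omega\coth\omega(T/2-t)$ and, up to a constant factor,
$$
A(t)=\frac{\sinh\omega(T/2+t)}{\sinh\omega(T/2-t)}.
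$$
For the Brownian bridge the clock is proportional to $(T/2+t)/(T/2-t)$. The boundary $x_1=m(t)(\alpha-A(t))/\beta$ of \eqref{half} solves the Euclidean Newton equation $\ddot x_1=\omega^2x_1$. So the bound is attained by a hyperplane that sweeps across the process along a classical trajectory.

\subsection{Optimality of the clock}

When $a>0$ or $A(T_+)<\infty$, only constant times give equality with a positive finite value. The exponents are nevertheless optimal for all data.

\begin{prop}
Let $I$, $a\ge0$ and a continuous function $k$ be given, and let $Z$ be the linear diffusion above. If $p,p^*>0$ and $p+p^*>2$, there are a forward stopping time $\tau$ and a backward stopping time $\tau^*\ge\tau$ such that
$$
E[A(\tau)^p]^{1/p}\;E[A(\tau^*)^{-p^*}]^{1/p^*}>1 .
$$
In particular, $A$ cannot be replaced in \eqref{mainineq} by $A^p$ for any $p>1$.
\end{prop}
\begin{proof}
Fix $\alpha\in(a,A(T_+))$, take $\tau_D$ and $\tau_D^*$ for the domain \eqref{half}, and let $\beta\to0$. The variables $\sigma/\alpha$ and $\alpha/\sigma^*$ are inverse Gaussian with mean $1$ and variance $\beta^2/\alpha$. Their absolute central moments of order $j$ are $O(\beta^j)$, and their negative moments stay bounded.

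On the event $\{a<\sigma\le\sigma^*<A(T_+)\}$ we have $A(\tau_D)=\sigma$ and $A(\tau_D^*)=\sigma^*$. Its complement has probability $O(\beta^j)$ for every $j$. We always have $A(\tau_D)\le a\vee\sigma^*$ and $A(\tau_D^*)\ge\sigma\wedge A(T_+)$, so by the Cauchy--Schwarz inequality the complement contributes $O(\beta^3)$ to each expectation. Taylor's formula then shows that the logarithm of the product in the statement is
$$
\frac{(p-1)\beta^2}{2\alpha}+\frac{(p^*-1)\beta^2}{2\alpha}+O(\beta^3),
$$
which is positive for small $\beta$.
\end{proof}

For $p,p^*\le1$ the product is at most $1$, by Theorem \ref{main} and Jensen's inequality. We have not settled the remaining asymmetric cases, where $p+p^*\le2$ and one exponent exceeds $1$.

\subsection{Ground states}

Let $b=-\nabla U$, where $U=U(x)$ is smooth and $\nabla^2U\ge\omega\,\mathrm{Id}$ with $\omega>0$. Start $Z$ from its invariant law $\nu$, which is proportional to $e^{-2U/\hbar}dx$. By Caffarelli's contraction theorem \cite{Caf}, $\nu$ is a $\sqrt a$-Lipschitz image of the standard Gaussian law with $a=\hbar/(2\omega)$. We may take $k=-\omega$, and then $A(t)=ae^{2\omega(t-T_-)}$. On a bounded interval, Corollary \ref{gap} becomes
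$$
E[\tau^*-\tau]\ge\frac1{2\omega}\Big(\log E\big[e^{2\omega(\tau-E\tau)}\big]+\log E\big[e^{-2\omega(\tau^*-E\tau^*)}\big]\Big)
$$
for $\tau\le\tau^*$. To second order in the fluctuations, the right-hand side is $\omega(\operatorname{Var}\tau+\operatorname{Var}\tau^*)$.

For a cylinder $D=[0,T)\times E$, Theorem \ref{domain} gives
$$
P(Z_t\in E\text{ for a.e. }t<T)\le e^{-2\omega(1-\nu(E))T}.
$$
The exponential exit rates of two disjoint sets therefore add up to at least $2\omega$. For the harmonic oscillator, this is the Gaussian Friedland--Hayman inequality mentioned in the Introduction.

\subsection{The forward stochastic control problem}

Let $U$ be the value function of the forward problem of \cite{COZ}, with stopping cost $S$, and let $\mathcal C=\{U<S\}$ be its continuation region. Suppose that $U$ is Lipschitz in $x$, uniformly in $t$, and that $U(t,x)+K|x|^2/2$ is convex in $x$ for some $K>0$. The latter holds, for instance, if the Lipschitz bound on $\nabla U$ in Assumption 6.1 of \cite{COZ} is valid on the whole space.

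The diffusion with drift $-\nabla U$ on $[t_0,T/2)$, started at a point, then satisfies Assumption \ref{ass} with $a=0$ and $k=K$. Its clock is
$$
A(t)=\frac{\hbar}{2K}\big(1-e^{-2K(t-t_0)}\big).
$$
For the optimal time $\hat\tau$, which is the first exit time from $\mathcal C$, we obtain $E[A(\hat\tau)]\le e^{\vol(\mathcal C)}$. Moreover, every backward stopping time $\tau^*\ge\hat\tau$ satisfies
$$
E\big[1-e^{-2K(\hat\tau-t_0)}\big]\le\Big(E\Big[\frac1{1-e^{-2K(\tau^*-t_0)}}\Big]\Big)^{-1}.
$$
No choice of potential and stopping cost within this class can bring the two filtrations closer than this.

The example of \cite[Section 7]{COZ}, where $n=1$, $V=0$ and $S(x)=|x|$, is covered with $K=1/\hbar$. There $U=-\hbar\log\eta$ is even and Lipschitz in $x$. For $x>0$ one has $\eta=1+Q(e^{-y/\hbar}-1)$, where $Q$ is the transition operator, from $t$ to $T/2$, of $\hbar^{1/2}W$ killed at $0$. Hence $\eta_{xx}=\hbar^{-2}Q(e^{-y/\hbar})\le\hbar^{-2}\eta$, and so $U_{xx}\ge-\hbar\,\eta_{xx}/\eta\ge-1/\hbar$ for $x\ne0$. The corner at $x=0$ is convex, because $U(t,\cdot)$ has its minimum there.

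\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.}, 24:899--916, 2011.

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123:259--281, 1996.

\bibitem{Bern} S. Bernstein. Sur les liaisons entre les grandeurs al\'eatoires. \emph{Verh. Internat. Math.-Kongr. Z\"urich}, Band I, 1932.

\bibitem{Bor75} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{Bor85} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete}, 70:1--13, 1985.

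\bibitem{BS} A. Burchard and M. Schmuckenschl\"ager. Comparison theorems for exit times. \emph{Geom. Funct. Anal.}, 11:651--692, 2001.

\bibitem{Caf} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{CS} L. Caffarelli and S. Salsa. \emph{A Geometric Approach to Free Boundary Problems}. American Mathematical Society, 2005.

\bibitem{COZ} A. B. Cruzeiro, C. Oliveira and J.-C. Zambrini. Time-symmetric optimal stochastic control problems in space-time domains. arXiv:2007.02110, 2020.

\bibitem{Doob} J. L. Doob. \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer, 1984.

\bibitem{EMG} A. Eldesoukey, O. Movilla Miangolarra and T. T. Georgiou. An excursion onto Schr\"odinger's bridges: stochastic flows with spatio-temporal marginals. arXiv:2404.07402, 2024.

\bibitem{FH} S. Friedland and W. K. Hayman. Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions. \emph{Comment. Math. Helv.}, 51:133--161, 1976.

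\bibitem{IL} H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations}, 83:26--78, 1990.

\bibitem{Leb} N. A. Lebedev. Application of the area principle to problems on non-overlapping domains (in Russian). \emph{Trudy Mat. Inst. Steklov.}, 60:211--231, 1961.

\bibitem{Lie} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{Nee} J. Neeman. A multidimensional version of noise stability. arXiv:1307.8082, 2013.

\bibitem{Sch15} E. Schr\"odinger. Zur Theorie der Fall- und Steigversuche an Teilchen mit Brownscher Bewegung. \emph{Phys. Z.}, 16:289--295, 1915.

\bibitem{Sch32} E. Schr\"odinger. Sur la th\'eorie relativiste de l'\'electron et l'interpr\'etation de la m\'ecanique quantique. \emph{Ann. Inst. H. Poincar\'e}, 2:269--310, 1932.

\bibitem{Spi} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.

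\bibitem{Zam} J.-C. Zambrini. Variational processes and stochastic versions of mechanics. \emph{J. Math. Phys.}, 27:2307--2330, 1986.

\end{thebibliography}
\end{document}
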